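\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Branching Schr\"odinger-F\"ollmer samplers: the optimal query exponent for Lipschitz tilts of a Gaussian in a bounded number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
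\maketitle

\begin{abstract}
Schr\"odinger-F\"ollmer samplers (SFS) aim to sample multimodal distributions with few sequential steps, each made of many parallel evaluations of the potential. We study how short such a sampler can be. The target is any tilt of a Gaussian whose log-density ratio is $L$-Lipschitz in standard units, the error is measured in total variation, and all costs are uniform in the dimension. With unlimited adaptivity, the optimal number of evaluations is known to be $\exp((1/8+o(1))L^2)$. We construct a gradient-free branching SFS that attains this exponent, as $L\to\infty$ at fixed accuracy, in an absolute constant number of rounds. No algorithm attains it in one or two rounds. We also determine the exact trade-off for particle samplers, in which every new point is a Gaussian perturbation of a single earlier point. Their optimal exponent in $N$ rounds is an explicit number $c_N=1/8+\Theta(2^{-N})$, and about $2\log_2L$ rounds are necessary and sufficient for them to reach $e^{L^2/8}$ up to polynomial factors. No convexity, ergodicity or lower bound on the density ratio is used.
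\end{abstract}

\section{Introduction}
\noindent
A basic task in Bayesian computation and statistical physics is to draw a sample from
\[
\mu(\mathrm{d}x)\propto e^{-V(x)}\dd x,\qquad x\in\R^d,
\]
using only evaluations of the potential $V$. Langevin samplers run an ergodic dynamics until it forgets its starting point. Under convexity or isoperimetry this is efficient, also in parallel \cite{ACV}. For multimodal targets the dynamics has to cross energy barriers, and its running time grows exponentially with their height. The mixture $\frac12\cN(-L,1)+\frac12\cN(L,1)$, for example, has a barrier of height about $L^2/2$.

Schr\"odinger-F\"ollmer samplers (SFS) \cite{Huang} replace the long run by a diffusion on $[0,1]$ that starts at the origin and ends in $\mu$ \cite{Follmer}. Wang and Zhang \cite{WZ} added a temperature $\beta>0$:
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=f_\beta(X_t,t)\dd t+\sqrt\beta\dd W_t,\qquad f_\beta(x,t)=\beta\,\nabla\log\E\big[g_\beta(x+\sqrt{(1-t)\beta}\,\xi)\big].
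\end{equation}
Here $g_\beta=\mathrm{d}\mu/\mathrm{d}\cN(0,\beta\Id)$ and $\xi$ is a standard Gaussian vector. Their gradient-free sampler takes Euler steps and estimates the drift at each step from a batch of evaluations. When $g_\beta$ and its first two derivatives are $L_g$-Lipschitz and $g_\beta\ge\rho>0$, it reaches Wasserstein error $\epsilon$ with $\mathcal O(d/\epsilon)$ batches and $\mathcal O(d^2/\epsilon^3)$ evaluations. Later work improved the discretization and treated total variation \cite{LWZ,WZtv,KN}.

The motivating question of \cite{WZ} is whether a short, non-ergodic procedure can sample efficiently without convexity. Some exponential cost is unavoidable for multimodal targets \cite{GLR,HZ}, so efficiency has to be measured against the best possible algorithm. We do this on the class where $\log g_\beta$ is $(L/\sqrt\beta)$-Lipschitz, which is the class where the drift is bounded by $L\sqrt\beta$. It contains the targets of \cite{WZ}, with $L=\sqrt\beta L_g/\rho$. It also contains all mixtures of the Gaussians $\cN(\alpha,\beta\Id)$ with $\|\alpha\|\le L\sqrt\beta$, whatever their number and weights.

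Two extremes are understood on this class. Importance sampling uses one round of parallel evaluations and needs $\exp((1/2+o(1))L^2)$ of them \cite{CD}. With unlimited adaptivity, the optimal dimension-free cost was recently found to be $\exp((1/8+o(1))L^2)$, even for exact sampling \cite{Tilt}. This is the fourth root of the cost of importance sampling, and it leads to the following question.

\medskip
{\it Does optimal multimodal sampling require a long sequential computation, or can it be done in a few rounds on the unit interval?}
\medskip

We show that a bounded number of rounds is enough. Our samplers run Brownian particles on $[0,1]$ and split the promising ones. At time $t$, a particle is assessed by evaluating $V$ at $X_t/\sqrt t$, the position it would have at the higher temperature $\beta/t$. The results below concern the class above, a fixed total variation error, and costs that are uniform in $d$.
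\begin{itemize}
\item For all sufficiently large $L$, a gradient-free sampler with $220$ rounds uses at most
\[
\exp\big(L^2/8+2L^{7/4}\big)
\]
evaluations (Theorem \ref{thm:const}). For arbitrary algorithms, the exponent is at least $1/2$ in one round and at least $1/6$ in two rounds (Theorem \ref{thm:general}).
\item For particle samplers (Definition \ref{def:particle}) and error at most $1/100$, the optimal cost in $N$ rounds is $\exp((c_N+o(1))L^2)$, where $c_N$ is given by the recursion \eqref{eq:cN} (Theorems \ref{thm:upper} and \ref{thm:particle}). To three decimals,
\[
c_1,\dots,c_6=0.500,\ 0.268,\ 0.196,\ 0.164,\ 0.146,\ 0.137 .
\]
\item For every $L\ge2$, a particle sampler with $\lceil2\log_2L\rceil+1$ rounds costs $(L/\epsilon)^Ce^{L^2/8}$. Particle samplers of this cost need $2\log_2L-\mathcal O(\log\log L)$ rounds.
\end{itemize}
To our knowledge, no trade-off between rounds and evaluations was known for this class; see \cite{Dogariu} for recent round lower bounds in the log-concave case. The constant-round theorem is asymptotic: we have not optimized its constants, and its threshold on $L$ is very large.

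Several tools are borrowed. Multilevel splitting goes back to \cite{KH}, and \cite{DD} explains how its efficiency depends on the importance function. Proposition \ref{prop:key} adapts the argument of Otto and Villani \cite{OV} to a conditioned process, through a forward-backward computation familiar from Schr\"odinger bridges \cite{Conforti}. The random signs in Subsection \ref{sec:look} resemble the Barker proposal \cite{LZ}. The general lower bounds combine hidden modes \cite{GLR} with Nemirovski's successive hidden directions \cite{Nem}.

Section \ref{sec:sf} proves the inequality on which the samplers rest. Section \ref{sec:main} defines them and states the main results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\section{Schr\"odinger-F\"ollmer diffusion with a bounded drift}\label{sec:sf}
\subsection{Notation}
We write $\gamma$ for the standard Gaussian measure and $\bar\Phi$ for the tail function of $\cN(0,1)$. The letter $C$ denotes absolute constants. Let $G$ be Gaussian with covariance $s\Id$, $s\le1$, and let $\chi$ be $L$-Lipschitz. We use Gaussian concentration, the Poincar\'e inequality, and the log-Sobolev and transport inequalities \cite{BGL}:
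\begin{equation}\label{eq:gauss}
\KL(p|G)\le\frac s2\,\E_p\Big\|\nabla\log\frac{\mathrm{d}p}{\mathrm{d}G}\Big\|^2,\qquad
|\E_p\chi-\E_G\chi|\le L\sqrt{2\,\KL(p|G)} .
\end{equation}

In one \emph{round}, an algorithm chooses a finite list of points, using its own randomness and the answers from earlier rounds, and receives the values of $V$ there. Its \emph{cost} is the largest total number of evaluations on any execution. It is \emph{$\epsilon$-accurate} if the law of its output is within total variation distance $\epsilon$ of $\mu$. Real arithmetic is exact.

For $L\ge2$ and $\epsilon\in(0,1/2]$ we put
\[
n=\lceil L^2\rceil,\qquad t_j=j/n,\qquad y=C_0\log(L/\epsilon),\qquad \Gamma(v)=\frac12\Big(\frac L2+\frac vL\Big)^2,
\]
where $C_0$ is a large absolute constant. A quantity is \emph{negligible} if it is at most $L^Ce^{-y}$ with $C$ independent of $C_0$. Note that
\begin{equation}\label{eq:Gamma}
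\Gamma(v)\le L^2/8+3v/4\qquad\text{for }0\le v\le L^2/2 .
\end{equation}
For $v\ge0$, let $\mathrm{e}_2(v)$ be the power of $2$ in $(e^v/2,e^v]$.

\subsection{The process and its heated path}
\begin{assumption}\label{ass}
For known $\beta>0$ and $L\ge2$, the function $\log g_\beta$ is $(L/\sqrt\beta)$-Lipschitz on $\R^d$.
\end{assumption}
Rescaling space by $\sqrt\beta$, we take $\beta=1$ from now on. Write $g=g_1$ and $\varphi=\log g$. An evaluation of $V$ gives
\[
U(x):=\|x\|^2/2-V(x)=\varphi(x)+\lambda_*,
\]
where the constant $\lambda_*$ is unknown. Let $\WW$ be Wiener measure with coordinate process $X$, and let $\PP=g(X_1)\WW$. Put
\[
a(x,t)=\E\big[g(x+\sqrt{1-t}\,\xi)\big],\qquad a_t=a(X_t,t),\qquad b_t=f_1(X_t,t),\qquad Z_t=X_t/\sqrt t .
\]
We call $Z$ the heated path. Under $\WW$, each $Z_t$ has law $\gamma$. The following facts are standard \cite{Follmer,Lehec}. Under $\PP$, the process $X$ solves \eqref{eq:sde} and $X_1\sim\mu$. Moreover,
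\begin{equation}\label{eq:follmer}
b_t=\E_\PP[\nabla\varphi(X_1)\,|\,\mathcal F_t],\qquad
\log a_t=\int_0^t\langle b_s,\mathrm{d}W_s\rangle+\frac12\int_0^t\|b_s\|^2\dd s .
\end{equation}
In particular, $b$ is a $\PP$-martingale with $\|b_t\|\le L$, and $1/a_t$ is a $\PP$-martingale.

The next lemma describes the process conditioned on its position at one time. It is proved in Appendix \ref{app:cond}.
\begin{lem}\label{lem:cond}
Let Assumption \ref{ass} hold, let $t\in(0,1)$, and let $\PP(X_t\in E)=e^{-\ell}>0$. Write $\Ec$ and $\|\cdot\|_*$ for the expectation and the $L^2$ norm under $\PP(\,\cdot\,|X_t\in E)$. For $s\in[t,1]$ put $A(s)=\Ec\log a_s$. Then $\|b_s\|_*$ is nondecreasing, and
\[
A'(s)=\tfrac12\|b_s\|_*^2,\qquad A(1)=\Ec\varphi(Z_1),\qquad \KL(\mathcal Law(Z_s\,|\,X_t\in E)\,|\,\gamma)\le A(s)+\ell .
\]
Furthermore, there are random vectors $e_s$ with $\int_t^1\|e_s\|_*^2\dd s\le2\ell$ such that, for every Lipschitz $\chi$ and $s\in(t,1)$,
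\begin{align}
s\,\|b_s+e_s\|_*^2&\ge2A(s),\label{eq:lsi}\\
\frac{\mathrm{d}}{\mathrm{d}s}\Ec\chi(Z_s)&=\frac1{2\sqrt s}\,\Ec\langle\nabla\chi(Z_s),b_s-e_s\rangle.\label{eq:flow}
\end{align}
\end{lem}

The likelihood ratio $a_t$ measures how many Brownian paths are needed to find one that is typical for $\PP$ up to time $t$. It is expensive to compute. However, one evaluation on the heated path bounds it from above.
\begin{prop}\label{prop:key}
Let Assumption \ref{ass} hold. For $t\in(0,1)$, $u\ge0$ and $z\ge L/2+u/L$,
\[
\PP\big(\log a_t\ge z^2/2,\ \varphi(Z_t)\le u\big)\le\exp\big(-z(z-L/2-u/L)\big).
\]
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:cond} to this event, so that $A(s)\ge A(t)\ge z^2/2$. The parallelogram identity gives $\|b_s-e_s\|_*\|b_s+e_s\|_*\le\|b_s\|_*^2+\|e_s\|_*^2$. Hence, by \eqref{eq:lsi},
\[
\frac{\|b_s-e_s\|_*}{2\sqrt s}\le\frac{A'(s)+\frac12\|e_s\|_*^2}{\sqrt{2A(s)}} .
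\]
With $r=\sqrt{2A(1)}$, the integral of the right side over $[t,1]$ is at most $r-z+\ell/z$. Now \eqref{eq:flow} yields
\[
u\ge\Ec\varphi(Z_t)\ge\frac{r^2}2-L\Big(r-z+\frac\ell z\Big)\ge-\frac{L^2}2+Lz-\frac{L\ell}z .
\]
This is the claimed lower bound on $\ell$.
\end{proof}

\begin{lem}\label{lem:good}
Under Assumption \ref{ass}, $\PP(\cG^c)$ is negligible, where $\cG$ is the event on which both of the following hold.
\begin{itemize}
\item[\rm(G1)] If $0<j<n$, $0\le v\le L^2/2$ and $\varphi(Z_{t_j})\le v+1$, then $\log a_s\le\Gamma(v)+14y$ for all $s\in[t_j,t_{j+1}]$.
\item[\rm(G2)] If $0\le i<j\le n$ and $s\in[t_i,t_j]$, then
$-y\le\log(a_s/a_{t_i})\le\frac12L^2(t_j-t_i)+L\sqrt{2y(t_j-t_i)}$.
\end{itemize}
\end{lem}
\begin{proof}
For each pair $i<j$, each bound in (G2) fails with probability at most $e^{-y}$. This follows from \eqref{eq:follmer} and the maximal inequality for positive martingales. In particular, $\log a$ increases by at most $2y$ within one grid step. If $y>L^2$, then (G2) with $i=0$ already gives (G1).

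Let $y\le L^2$. Apply Proposition \ref{prop:key} at time $t_j$ for every integer $u\ge0$, with $z=L/2+(u+2y)/L$. The failure probabilities sum to at most $\sum_ue^{-y-2uy/L^2}\le ne^{-y}$. Outside these events, the choice $u=\lceil v+1\rceil$ gives $\log a_{t_j}\le\Gamma(v+4y)\le\Gamma(v)+12y$.
\end{proof}

\section{Branching Schr\"odinger-F\"ollmer samplers}\label{sec:main}
\subsection{Branching sampler with fixed levels}\label{sec:branch}
Fix levels $0=u_0<u_1<\dots<u_{k_*}$, an integer $M$, and a guess $\lambda$ for $\lambda_*$. Put $\hat\varphi=U-\lambda$. A \emph{run} consists of three steps.
\begin{enumerate}
\item Start $M$ independent Brownian particles at the origin.
\item The level $k(j)$ of a particle at time $t_j$ is the largest $k$ such that $\hat\varphi(Z_{t_i})\ge u_k$ for some $1\le i\le j$ on its ancestral path. It is $0$ if there is no such $k$. Put $m_j=M\mathrm{e}_2(u_{k(j)})$. At each time $0<t_j<1$, replace the particle by $m_j/m_{j-1}$ copies that move independently. The particle itself is one of the copies.
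\item Choose a particle at time $1$ with probability proportional to $e^{U(X_1)}/m_{n-1}$, and return $X_1$.
\end{enumerate}
The motion does not depend on $V$. A new particle can therefore simulate its whole future and evaluate $V$ along it in one round. Its own copies are born at strictly higher levels, so a run takes at most $k_*+1$ rounds.

To deal with $\lambda_*$, the sampler also evaluates $U(\xi_0)$ in the first round, for an independent $\xi_0\sim\gamma$. It performs in parallel one run for each guess $\lambda=U(\xi_0)+i$ with integer $|i|\le\lceil L^2+y\rceil$. This takes no extra round, because the first round of a run does not use $\lambda$. A run is abandoned when it would exceed a prescribed number of evaluations. The output comes from the remaining run with the smallest guess, and is $\xi_0$ if none remains.

The best levels come from a recursion. For $c\ge1/8$, let
\begin{equation}\label{eq:cN}
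x_0=0,\qquad x_{k+1}=\sqrt{2c+2x_k}-\tfrac12,\qquad\text{and let $c_N$ be the value of $c$ for which }x_N=\tfrac12 .
\end{equation}
Appendix \ref{app:cN} shows that $c_N$ is well defined, that $x_0<\dots<x_N$ for $c=c_N$, and that
\begin{equation}\label{eq:gap}
2^{-N-2}\le c_N-1/8\le5\cdot2^{-N}.
\end{equation}

\begin{thm}\label{thm:upper}
(Main result: fixed levels) Let Assumption \ref{ass} hold, let $\epsilon\in(0,1/2]$ and $N\ge1$, and take $u_k=L^2x_k$ with $c=c_N$. The branching sampler can be made $\epsilon$-accurate, in every dimension,
\begin{itemize}
\item[\rm(i)] in $N$ rounds, at cost $(L/\epsilon)^C\exp\big(c_NL^2+CL\sqrt{\log(L/\epsilon)}\big)$;
\item[\rm(ii)] in $N+1$ rounds, at cost $(L/\epsilon)^C\exp(c_NL^2)$.
\end{itemize}
In particular, $\lceil2\log_2L\rceil+1$ rounds suffice at cost $(L/\epsilon)^Ce^{L^2/8}$.
\end{thm}

This trade-off is optimal in the following family of methods.
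\begin{defn}\label{def:particle}
A particle sampler keeps a pool of points, initially $\{0\}$. In each round it chooses pairs $(x,\varrho)$, with $x$ in the pool and $\varrho\in[0,1]$, using all earlier points and values. For each pair it evaluates $V$ at $\varrho x+\sqrt{1-\varrho^2}\,\xi$ and adds this point to the pool. Given the past and the chosen pairs, each $\xi$ is standard Gaussian; the vectors $\xi$ of one round may be dependent. The output is a point of the pool.
\end{defn}
The family contains the sampler above and importance sampling from the Gaussian reference. It also contains preconditioned Crank-Nicolson chains \cite{pCN} started from that reference, and sequential Monte Carlo with such moves.

\begin{thm}\label{thm:particle}
(Main result: optimality among particle samplers) Let $L\ge2$ and $N\ge1$. There is a dimension $d\le\lceil e^{L^2/8}\rceil$ in which every $N$-round particle sampler that is $\frac1{100}$-accurate on all targets satisfying Assumption \ref{ass} has cost at least
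\[
\frac{\exp(c_NL^2)}{C\,10^NL^2}.
\]
\end{thm}
By \eqref{eq:gap}, a dimension-free cost $L^Ae^{L^2/8}$ thus requires at least $2\log_2L-\log_2\log L-\mathcal O_A(1)$ rounds from a particle sampler.

\subsection{Branching sampler with a look-ahead}\label{sec:look}
To do better, one has to combine many Gaussian vectors into one direction, as the Monte Carlo drift of SFS does. Fix
\[
\delta=10^{-6},\qquad K=8/\delta,\qquad\sigma=K^{-2},\qquad\varrho_0=\sqrt{1-L^{-2}} .
\]

\noindent\textbf{Look-ahead from $(x,s)$.} Put $z=x/\sqrt s$, $\omega=\sqrt{1-s}/n$ and
\[
D(\xi)=\tfrac L2\big[U(\varrho_0z+\xi/L)-U(\varrho_0z-\xi/L)\big].
\]
Draw independent $\xi_1,\dots,\xi_{n^2}\sim\gamma$. Independently for each $i$, set $\eta_i=\pm\xi_i$ with probabilities $\frac12(1\pm\tanh(\omega D(\xi_i)))$. Define
\begin{equation}\label{eq:ahat}
\hat a=\frac{g\big(x+\omega\sum_i\eta_i\big)}{\prod_i\big(1+\tanh(\omega D(\eta_i))\big)} .
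\end{equation}
A run with guess $\lambda$ observes $e^{\lambda_*-\lambda}\hat a$ after two rounds and $2n^2+1$ evaluations.

\medskip
\noindent\textbf{Search from $(x,t)$.} Let $t\le0.9$ be a positive grid time with $\hat\varphi(x/\sqrt t)<\sigma L^2$. Put
\[
u=\big\lceil\max\{\hat\varphi(x/\sqrt t),L^{7/4}\}\big\rceil,\qquad\kappa=Ku/L^2,\qquad v_k=(5/4)^ku\quad(0\le k\le75).
\]
Note that $2Ku\le v_{75}\le\frac52Ku$. Draw $\tau$ with $\sqrt\tau$ uniform on $[\sqrt t,\sqrt t+\kappa]$. Start $\mathrm{e}_2(v_0)$ new particles at $x$ at time $t$. Let them branch as in Step 2 until time $\tau$, with levels $v_1,\dots,v_{75}$ and $m_j=\mathrm{e}_2(v_{k(j)})$. Perform a look-ahead from every particle at time $\tau$. The search \emph{succeeds} if some observed value is at least $e^{L^2/10}$.

\medskip
\noindent\textbf{The sampler.} Use Subsection \ref{sec:branch} with the levels
\[
u_k=L^2\min\{(5/4)^{k-1}\sigma,\,1/2\},\qquad1\le k\le141,
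\]
the last of which is $L^2/2$, and with one change. After the first round, perform $n$ independent searches from every eligible point $(X_{t_j},t_j)$ on each of the $M$ initial paths. Call $t_j$ \emph{marked} if one of these searches succeeds. From its first marked time on, the level of a path is the larger of $1$ and the level defined in Step 2. The search particles are then discarded. The number of rounds is at most $1+76+2+141=220$.

\begin{thm}\label{thm:const}
(Main result: a bounded number of rounds) For each $\epsilon\in(0,1/2]$ there is $L_0(\epsilon)$ with the following property. If Assumption \ref{ass} holds with $L\ge L_0(\epsilon)$, then in every dimension the sampler with a look-ahead can be made $\epsilon$-accurate in $220$ rounds, at cost
\[
\exp\big(L^2/8+2L^{7/4}\big).
\]
\end{thm}

Let $\mathcal C_N(L,\epsilon)$ be the supremum over $d$ of the least cost of any $N$-round algorithm that is $\epsilon$-accurate on all targets satisfying Assumption \ref{ass}. We allow $N=\infty$.
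\begin{thm}\label{thm:general}
For each $\epsilon\in(0,1/2]$, the quantity $\liminf_{L\to\infty}L^{-2}\log\mathcal C_N(L,\epsilon)$ is at least $1/2$ for $N=1$, at least $1/6$ for $N=2$, and at least $1/8$ for $N=\infty$.
\end{thm}
The exponent $1/8$ is that of \cite{Tilt}. We include this case because the same proof gives it. Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{The optimal $c$ in the dimension-free cost $\exp((c+o(1))L^2)$, for fixed $\epsilon\le1/100$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Rounds & $1$ & $2$ & $3\le N<220$ & fixed $N\ge220$\\
\midrule
Particle samplers & $1/2$ & $2-\sqrt3$ & $c_N$ & $c_N>1/8$\\
All algorithms & $1/2$ & in $[1/6,\,2-\sqrt3]$ & in $[1/8,\,c_N]$ & $1/8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:const}}\label{sec:upper}
We begin with an estimate that covers both the runs and the searches. Fix times $t=s_0<\dots<s_p\le1$ with $p\le n$. Start $m_0$ Brownian particles at $x$ at time $t$, and at time $s_j$, $0<j<p$, replace each by $m_j/m_{j-1}$ copies. The positive integer $m_j/m_{j-1}$ may depend on the ancestral path and on auxiliary variables drawn along it up to time $s_j$, independently of its future. We attach the same auxiliary variables to paths under $\WW$ and $\PP$, and write $\PP_x=\PP(\,\cdot\,|X_t=x)$. For an event $H$ concerning one path on $[t,s_p]$, set
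\[
S(H)=\sum_{\text{particles at time }s_p}\frac{a_{s_p}}{a_t\,m_{p-1}}\,\mathbf 1_H .
\]
\begin{lem}\label{lem:split}
Let $\theta>0$ and $\mathcal E=\{a_{s_{j+1}}/a_t\le\theta m_j\text{ for }0\le j<p\}$. Then
\[
\E|S(H)-\PP_x(H)|\le\sqrt{n\theta}+2\,\PP_x(\mathcal E^c).
\]
\end{lem}
\begin{proof}
By induction on $j$, the expected sum of a functional $F$ over the particles arriving at time $s_j$ is $\E_\WW[m_{j-1}F\,|\,X_t=x]$. Hence $\E S(H)=\PP_x(H)$, and $S(H\setminus\mathcal E)$ contributes at most $2\PP_x(\mathcal E^c)$ to the error.

Expand $S(H\cap\mathcal E)^2$ over ordered pairs of final particles. Pairs with different initial ancestors contribute at most the squared mean. Consider a particle arriving at $s_j$, $0<j<p$. Its $m_j/m_{j-1}$ subtrees are conditionally independent. Each has mean contribution at most $a_{s_j}/(a_tm_j)$, and contributes nothing unless $a_{s_j}/a_t\le\theta m_{j-1}$. Thus the pairs that separate at time $s_j$ contribute at most
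\[
\E_\WW\Big[\frac{(a_{s_j}/a_t)^2}{m_{j-1}}\,\mathbf 1\{a_{s_j}/a_t\le\theta m_{j-1}\}\,\Big|\,X_t=x\Big]\le\theta .
\]
The same bound with $j=p$ holds for the diagonal. The variance is therefore at most $n\theta$.
\end{proof}

Call a guess \emph{admissible} if $\lambda\le\lambda_*+1$, so that $\varphi\le\hat\varphi+1$. Call it \emph{correct} if $\lambda_*\le\lambda<\lambda_*+1$, so that also $\hat\varphi\le\varphi$.
\begin{prop}\label{prop:wrap}
Let $\Lambda,B\ge1$, and suppose that the following hold for runs that are never abandoned.
\begin{itemize}
\item[\rm(a)] For every admissible guess, $\PP(a_{t_{j+1}}>\Lambda m_j/M\text{ for some }j<n)$ is negligible.
\item[\rm(b)] For every correct guess, the expected number of evaluations is at most $MB$.
\end{itemize}
Take $M=\lceil n\Lambda e^{2y}\rceil$ and allow each run $4MB/\epsilon$ evaluations. Then the sampler is $\epsilon$-accurate and has cost at most $(L/\epsilon)^C\Lambda B$.
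\end{prop}
\begin{proof}
Since $\E_\gamma e^\varphi=1$, Gaussian concentration gives $-L^2/2\le\E_\gamma\varphi\le0$. It also gives $|\varphi(\xi_0)|\le L^2+y$ with probability at least $1-2e^{-y}$. Condition on such a $\xi_0$. One of the guesses is then correct, and its run is abandoned with probability at most $\epsilon/4$. If it is not abandoned, the selected guess is admissible.

Let $H\subset\R^d$ be Borel, identified with the event $\{X_1\in H\}$. Given its particles, a completed run returns a point of $H$ with probability $S(H)/S(\R^d)$. We have
\[
|S(H)/S(\R^d)-\mu(H)|\le|S(H)-\mu(H)|+|S(\R^d)-1| .
\]
For an admissible guess, the right side has negligible mean by (a) and Lemma \ref{lem:split} with $\theta=\Lambda/M$. We bound the error of the selected run by the sum of these errors over all admissible guesses. There are $\mathcal O(L^2+y)$ of them, so the total error is at most $\epsilon$ when $C_0$ is large. The cost bound follows from the limit on each run.
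\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Take $k_*=N-1$ for (i) and $k_*=N$ for (ii). The recursion \eqref{eq:cN} says that
\[
\Gamma(u_{k+1})=u_k+c_NL^2,\qquad u_N=\Gamma(u_N)=L^2/2 .
\]
Fix an admissible guess and work on $\cG$. First, $\log a_{t_1}\le2y$. If $j\ge1$ and $k(j)=k<k_*$, then $\varphi(Z_{t_j})\le u_{k+1}+1$, and (G1) gives
\[
\log a_{t_{j+1}}\le u_k+c_NL^2+14y .
\]
If $k(j)=k_*$, then (G2) gives $\log a_{t_{j+1}}\le L^2/2+L\sqrt{2y}$. In case (i) this equals $u_{k_*}+c_NL^2+L\sqrt{2y}$. In case (ii) it is at most $u_{k_*}+L^2/8+4y$. Thus (a) holds with $\Lambda=2\exp(c_NL^2+14y)$, multiplied by $e^{L\sqrt{2y}}$ in case (i).

For a correct guess, $m_{n-1}/M\le1+\sum_{j=1}^{n-1}g(Z_{t_j})$. Each $Z_{t_j}$ has law $\gamma$ under $\WW$, so the expected number of final particles is at most $nM$. Each accounts for at most $n$ evaluations, and (b) holds with $B=n^2$. Proposition \ref{prop:wrap} gives (i) and (ii). The last assertion follows from \eqref{eq:gap}. \qed

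\subsection{Proof of Theorem \ref{thm:const}}
Throughout, $\epsilon$ is fixed and $L$ is large. All estimates are uniform in $d$ and in the target.

Fixed levels make slow progress only when $\log a_t$ reaches $L^2/8$ while $\varphi(Z_t)$ is still small. We show that the gradient of $\varphi$ must then align with the drift shortly afterwards, and that the look-ahead detects this. Define
\[
\bar\varphi(z)=\E\varphi(\varrho_0z+\xi/L),\qquad h(z)=\E\nabla\varphi(\varrho_0z+\xi/L),
\]
so that $\nabla\bar\varphi=\varrho_0h$ and $\|h\|\le L$. Call $(x,s)$ \emph{aligned} if
\[
\langle f_1(x,s),h(x/\sqrt s)\rangle\ge(1-\delta)L^2 .
\]

\begin{lem}\label{lem:look}
The estimator \eqref{eq:ahat} has mean $a(x,s)$. If $(x,s)$ is aligned, then $\hat a\ge e^{-L^2/100}a(x,s)$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Write $a=a(x,s)$, $b=f_1(x,s)$, $h=h(x/\sqrt s)$ and $Y=x+\omega\sum_i\eta_i$. The function $D$ is odd and $L$-Lipschitz, with $\E_\gamma\nabla D=h$ and $\E_\gamma D^2\le L^2$. The $\eta_i$ are independent with law $\nu=(1+\tanh(\omega D))\gamma$. Since $n^2\omega^2=1-s$, we get $\E\hat a=a$.

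Symmetrization and the inequality $r\tanh r-\log\cosh r\le r^2/2$ give $\KL(\nu|\gamma)\le\omega^2L^2/2$. By Stein's lemma, the mean of $\nu$ is $\omega\E_\gamma[(1-\tanh^2(\omega D))\nabla D]$, which is within $\omega^3L^3$ of $\omega h$. Therefore
\[
\KL(\nu\,|\,\cN(\omega h,\Id))\le\tfrac12\omega^2(L^2-\|h\|^2)+\omega^4L^4 .
\]
Alignment implies $\|b\|,\|h\|\ge(1-\delta)L$. With $G=\cN(x+(1-s)h,(1-s)\Id)$, data processing now gives
\[
\KL(\mathcal Law(Y)|G)\le\delta L^2+1 .
\]

Let $p$ be the law of $X_1$ under $\PP(\,\cdot\,|X_s=x)$. Its density with respect to $G$ is proportional to $e^{\varphi-\langle h,\cdot\rangle}$, and $\E_p\nabla\varphi=b$. By \eqref{eq:gauss},
\[
\KL(p|G)\le\tfrac12\E_p\|\nabla\varphi-h\|^2\le L^2-\langle b,h\rangle\le\delta L^2 .
\]
By \eqref{eq:follmer}, $\log a\le\E_p\varphi-(1-s)\|b\|^2/2$. Applying the transport inequality twice, we obtain
\begin{align*}
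\E\log(a/\hat a)&=\log a-\E\varphi(Y)+n^2\KL(\nu|\gamma)\\
&\le\E_p\varphi-\E\varphi(Y)+\tfrac12(L^2-\|b\|^2)\le4\sqrt\delta\,L^2+2L .
\end{align*}
The negative part of $\log(a/\hat a)$ has mean at most $\E(\hat a/a)=1$. Markov's inequality for the positive part shows that $\log(a/\hat a)\le8\sqrt\delta L^2+4L+2\le L^2/100$ with probability at least $1/2$.
\end{proof}

\begin{lem}\label{lem:align}
Let $t\in(0,1)$ and $L^{7/4}\le u\le\sigma L^2+1$, and put
\[
\mathcal B=\{x:\ L^2/8\le\log a(x,t)\le L^2,\ \ \varphi(x/\sqrt t)\le u+1\}.
\]
If $t>0.9$, let $E=\mathcal B$. If $t\le0.9$, let $\kappa$ and an independent $\tau$ be as in the search, and let $E$ consist of those $x\in\mathcal B$ for which $\PP_x((X_\tau,\tau)\text{ is aligned})<1/2$. Then $\PP(X_t\in E)\le e^{-y}$.
\end{lem}
\begin{proof}
Suppose not, and apply Lemma \ref{lem:cond} with $\ell\le y$. Errors of size $\mathcal O(L^{3/2}\sqrt y)$ are $o(u)$. For $s\ge\max\{t,1/5\}$, \eqref{eq:flow} gives
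\begin{equation}\label{eq:back}
\Ec\varphi(Z_s)\ge A(1)-L\int_s^1\frac{\|b_r\|_*}{2\sqrt r}\dd r-o(u).
\end{equation}
If $t>0.9$, the right side at $s=t$ is at least $(1/8-1+\sqrt{0.9})L^2-o(u)>u+1$, a contradiction. So let $t\le0.9$, and put $w=L/(2\sqrt t)$.

\emph{Step 1: the drift is large.} Some $r\in(t,t+1/L)$ satisfies $\|e_r\|_*^2\le2yL$. By \eqref{eq:lsi} and monotonicity, for $s\ge t+1/L$,
\[
L\ge\|b_s\|_*\ge\frac L{2\sqrt{t+1/L}}-\sqrt{2yL} .
\]
Hence $t\ge1/5$, and $\|b_s\|_*\ge w-\mathcal O(\sqrt{yL})$ for these $s$. Since $A(t)\ge L^2/8=tw^2/2$, it follows that $A(s)\ge sw^2/2-o(u)$ on $[t,1]$.

\emph{Step 2: $\varphi$ rises steeply.} Let $s\in[t,0.95]$, and let $\bar w$ be the average of $\|b_r\|_*$ over $[s,1]$. Then $\bar w\ge w-\mathcal O(\sqrt{yL})$ and $A(1)\ge A(s)+(1-s)\bar w^2/2$. As $\|b_r\|_*$ is nondecreasing and $r^{-1/2}$ is decreasing, Chebyshev's integral inequality bounds the integral in \eqref{eq:back} by $\bar w(1-\sqrt s)$.

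The function $q\mapsto(1-s)q^2/2-Lq(1-\sqrt s)$ is increasing for $q\ge L/(1+\sqrt s)$. This range contains $w$, because $2\sqrt t\le1+\sqrt s$. We may thus replace $\bar w$ by $w$ at a cost $o(u)$:
\begin{equation}\label{eq:rise}
\Ec\varphi(Z_s)\ge\frac{w^2}2-Lw(1-\sqrt s)-o(u)=\frac{(L-w)^2}2+Lw(\sqrt s-\sqrt t)-o(u).
\end{equation}
At $s=t$ this gives $(L-w)^2\le4\sigma L^2$, so $w\ge(1-2/K)L$. Since $\kappa\le2/K$, we may also take $s=s_*:=(\sqrt t+\kappa)^2$, which gives
\[
\Ec\varphi(Z_{s_*})-\Ec\varphi(Z_t)\ge Lw\kappa-u-o(u).
\]

\emph{Step 3: alignment.} We have $\bar\varphi=T_\vartheta\varphi$, where $T$ is the Ornstein-Uhlenbeck semigroup and $\vartheta=-\log\varrho_0\le L^{-2}$. Let $\psi$ be the conditional density of $Z_s$ with respect to $\gamma$. Integration by parts, Cauchy-Schwarz and the entropy dissipation identity give
\[
|\Ec(\varphi-\bar\varphi)(Z_s)|\le L\int_0^\vartheta\Big(\int\frac{\|\nabla T_r\psi\|^2}{T_r\psi}\dd\gamma\Big)^{1/2}\mathrm{d}r\le L\sqrt{\vartheta\,\KL(\psi\gamma|\gamma)}=\mathcal O(L),
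\]
because $A(s)+\ell\le2L^2$. Now apply \eqref{eq:flow} to $\bar\varphi$ on $[t,s_*]$. The term containing $e_s$ is $o(u)$, so
\[
\varrho_0\kappa\,\Ec\langle h(Z_\tau),b_\tau\rangle\ge Lw\kappa-2u\ge\kappa L^2(1-4/K)=\kappa L^2(1-\delta/2).
\]
The nonnegative variable $L^2-\langle h(Z_\tau),b_\tau\rangle$ therefore has conditional mean at most $\delta L^2/2$. Given $X_t\in E$, alignment thus has probability at least $1/2$. This contradicts the definition of $E$.
\end{proof}

\begin{lem}\label{lem:mark}
Fix an admissible guess. Outside an event of negligible $\PP$-probability, every grid time $t\in(0,1)$ with $L^2/8\le\log a_t\le L^2$ and $\hat\varphi(Z_t)<\sigma L^2$ is marked.
\end{lem}
\begin{proof}
It is enough to treat one $t$. Let $\cG_t$ be the part of $\cG$ that involves only times in $[t,1]$. Exclude the sets $E$ of Lemma \ref{lem:align}, for all integers $u$ in its range. Exclude also the $x$ with $\PP_x(\cG_t^c)>1/100$. By Lemma \ref{lem:good} and Markov's inequality, the excluded set has negligible probability. Let $X_t=x$ be a remaining point satisfying the hypotheses. Then $t\le0.9$, and $x\in\mathcal B$ for the value of $u$ used by the search.

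Condition on $\tau$, and consider a search path in $\cG_t$. If its level at a grid time is $k<75$, then (G1), \eqref{eq:Gamma} and $\log a_t\ge L^2/8$ show that, until the next grid time,
\[
\log(a_s/a_t)\le\tfrac34v_{k+1}+14y=\tfrac{15}{16}v_k+14y .
\]
At level $75$ the bound $\frac{15}{16}v_k$ follows from (G2), since $\tau-t\le2\kappa$ gives $\log(a_s/a_t)\le Ku+o(u)$ for $s\le\tau$. So Lemma \ref{lem:split} applies with $\theta=2e^{-u/16+14y}$, and its error bound is at most $0.03$.

Let $H$ be the event that $(X_\tau,\tau)$ is aligned and $a_\tau\ge e^{-y}a_t$. The error bound implies that $S(H)>0$ with probability at least $\PP_x(H)-0.03$. Averaged over $\tau$, we have $\PP_x(H)\ge0.49$. So with probability at least $0.46$, some search particle lies in $H$. By Lemma \ref{lem:look}, with probability at least $1/2$ its observed value is at least
\[
\exp\big(L^2/8-y-L^2/100-1\big)\ge e^{L^2/10}.
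\]
Each search thus succeeds with probability at least $1/5$. The probability $(4/5)^n$ that all $n$ fail is negligible.
\end{proof}

We now verify the hypotheses of Proposition \ref{prop:wrap}. For (a), work on $\cG$ and on the event of Lemma \ref{lem:mark}. By (G2), $\log a_t\le L^2$ at all times. If the level at time $t_j$ is $0$, Lemma \ref{lem:mark} forces $\log a_{t_j}<L^2/8$, so $\log a_{t_{j+1}}\le L^2/8+2y$. If the level is $k$ with $1\le k<141$, then (G1) and \eqref{eq:Gamma} give $\log a_{t_{j+1}}\le L^2/8+u_k+14y$. At the top level, (G2) gives the same bound. Thus (a) holds with $\Lambda=2\exp(L^2/8+14y)$.

For (b), fix a correct guess and work under $\WW$. Along a search path, the multiplicity is at most $e^{1+L^{7/4}}+e\sum_jg(Z_{t_j})$. All searches from one initial path therefore use at most $L^Ce^{L^{7/4}}$ evaluations in expectation.

It remains to count the particles created by marks. By Lemma \ref{lem:look}, the expected sum of the values observed in one search is at most $e^{5L^2/K}$, since $v_{75}\le5L^2/K$ and $a_t$ is a $\WW$-martingale of mean one. By Markov's inequality, an initial path has a mark with probability at most
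\[
n^2\exp\big(5L^2/K-L^2/10\big)\le e^{-\sigma L^2}.
\]
A mark contributes at most $e^{\sigma L^2}$ to $m_{n-1}/M$, so $\E_\WW m_{n-1}\le(n+1)M$. Hence (b) holds with $B=L^Ce^{L^{7/4}}$. The cost is at most $(L/\epsilon)^C\exp(L^2/8+L^{7/4})$, which proves the theorem. \qed

\section{Proof of Theorem \ref{thm:particle} and Theorem \ref{thm:general}}\label{sec:lower}
\subsection{Proof of Theorem \ref{thm:particle}}
The target has many slopes that look alike until they have been climbed. Almost all of them flatten out before leading to a mode. Let $q$ be the cost of the sampler; we may assume $q\le e^{L^2}$.

\emph{Step 1: a random target.} Put $\zeta_k=L(x_k+1/2)$, with $x_k$ from \eqref{eq:cN} for $c=c_N$. Then $\zeta_1^2/2=c_NL^2$, $\zeta_N=L$, and
\begin{equation}\label{eq:zeta}
\tfrac12(\zeta_{k+1}^2-\zeta_k^2)+\tfrac12(L-\zeta_k)^2=c_NL^2 .
\end{equation}
Let $d_k=\lceil N^{-1}e^{(L-\zeta_k)^2/2}\rceil$, so that $d_N=1$, and take $d=d_1$. Draw independent caps $\Theta_1,\dots,\Theta_d\in\{\zeta_1,\dots,\zeta_{N-1},\infty\}$ with $\Pr(\Theta_i\ge\zeta_k)=d_k/d$ for $1\le k\le N$. Writing $x^i$ for coordinates, let
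\[
U(x)=L\max_{i\le d}\min\{x^i,\Theta_i\},\qquad I_k=\{i:\Theta_i\ge\zeta_k\},\qquad H=\{x:\ x^i>L\text{ for some }i\in I_N\}.
\]
The function $U$ is $L$-Lipschitz. For $0\le\zeta\le L$ we have $L\min\{r,\zeta\}\le(L-\zeta)\zeta+\zeta r$. Hence
\[
\E\int e^U\dd\gamma\le e^{L^2/2}+\sum_{k<N}(d_k-d_{k+1})e^{L\zeta_k-\zeta_k^2/2}\le2e^{L^2/2}.
\]
With probability at least $1-e^{-1}-1/4>0.38$, the set $I_N$ is nonempty and $\int e^U\dd\gamma\le8e^{L^2/2}$. On this event $\mu(H)\ge1/16$. Averaged over the caps, the output of a $\frac1{100}$-accurate sampler must therefore lie in $H$ with probability at least $0.013$.

\emph{Step 2: a point has few unusually large coordinates.} Let $m=\lceil\log(1000Nq)\rceil$. Condition on the caps, and fix a nonempty $I=I_k$. Call $x$ \emph{$r$-regular} if, after deleting at most $rm$ indices from $I$, the number of remaining $i$ with $x^i>\zeta$ is at most $2\cdot9^r|I|\bar\Phi(\zeta)$ for all $\zeta\in\R$. The origin is $0$-regular.

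Let $x$ be $r$-regular and $x'=\varrho x+\sqrt{1-\varrho^2}\,\xi$. The probability that $x'^i>\zeta$ is a nondecreasing function of $x^i$, with Gaussian mean $\bar\Phi(\zeta)$. So the number $J(\zeta)$ of undeleted $i$ with $x'^i>\zeta$ is a sum of independent indicators, and
\begin{equation}\label{eq:count}
\E J(\zeta)\le2\cdot9^r|I|\bar\Phi(\zeta).
\end{equation}
For $m<j\le|I|$, define $z_j$ by $2\cdot9^{r+1}|I|\bar\Phi(z_j)=j$. Then $\Pr(J(z_j)\ge j)\le(e/9)^j\le e^{-j}$. Except with probability $e^{-m}$, the $j$-th largest undeleted coordinate of $x'$ is at most $z_j$ for every $j>m$. Deleting the $m$ largest then shows that $x'$ is $(r+1)$-regular. By a union bound, except with probability $qe^{-m}$, every point created in the first $k$ rounds is $k$-regular.

\emph{Step 3: one level per round.} For $1\le k<N$, let $F_{i,k}$ be the event that coordinate $i$ is at most $\zeta_k$ at all points of the first $k$ rounds, and exceeds $\zeta_{k+1}$ at some point of round $k+1$. On this event, the answers in the first $k$ rounds do not depend on the value of $\Theta_i$, provided that $\Theta_i\ge\zeta_k$. Hence $\Pr(F_{i,k}\,|\,i\in I_N)=\Pr(F_{i,k}\,|\,i\in I_k)$, and
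\begin{equation}\label{eq:sym}
\E\sum_{i\in I_N}\mathbf 1_{F_{i,k}}=\frac1{d_k}\,\E\sum_{i\in I_k}\mathbf 1_{F_{i,k}} .
\end{equation}
Consider a point $x'$ of round $k+1$ with a $k$-regular parent $x$. For the undeleted indices we use \eqref{eq:count}. For a deleted index with $x^i\le\zeta_k$, Chernoff's bound with parameter $\zeta_{k+1}$ gives
\[
\Pr(x'^i>\zeta_{k+1})\le\exp\big(-\tfrac12\zeta_{k+1}^2+\varrho\zeta_{k+1}\zeta_k-\tfrac12\varrho^2\zeta_{k+1}^2\big)\le e^{-(\zeta_{k+1}^2-\zeta_k^2)/2}.
\]
We have $\E|I_k|=d_k$ and $\bar\Phi(\zeta_{k+1})\le e^{-c_NL^2}$. By \eqref{eq:zeta}, the quantity \eqref{eq:sym} is therefore at most
\[
q\,(2\cdot9^k+Nkm)\,e^{-c_NL^2}+qe^{-m}.
\]
The first round is independent of the caps and $\E|I_N|=1$. So it exceeds $\zeta_1$ in some coordinate of $I_N$ with probability at most $qe^{-c_NL^2}$. If neither this event nor any $F_{i,k}$ with $i\in I_N$ occurs, the output is outside $H$. Summing over $k$ and using Step 1, we get
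\[
0.013\le C\,10^NL^2\,q\,e^{-c_NL^2}+0.001,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Let $N\in\{1,2\}$ and $z>0$, and let $\mathbf e_k$ be the standard basis of $\R^{N+1}$. Take $\alpha_1,\dots,\alpha_{N+1}$ in its unit ball, with $\alpha_1\in\R\mathbf e_1$ and $\Delta_k:=\alpha_{k+1}-\alpha_k\in\operatorname{span}(\mathbf e_k,\mathbf e_{k+1})$. Put $l_k=z\sum_{j<k}\|\Delta_j\|$. We require that
\begin{equation}\label{eq:chain}
w_k:=\tfrac12\|\alpha_k\|^2-l_k\ \text{ is strictly increasing in $k$},\qquad\varsigma:=\langle\alpha_{N+1},\mathbf e_{N+1}\rangle>0 .
\end{equation}
We claim that the exponent in $N$ rounds is then at least $z^2/2$.

Let $O$ be a uniformly random $d\times(N+1)$ matrix with orthonormal columns. Let $\Pi$ be the projection onto the ball of radius $\sqrt d+d^{1/4}$, and put
\[
Y(x)=O^{\mathrm T}\Pi x,\qquad U_k(x)=L\langle\alpha_k,Y(x)\rangle-L^2l_k,\qquad U=\max_kU_k .
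\]
The function $U$ is $L$-Lipschitz. If $(Y^k(x),\dots,Y^{N+1}(x))$ has norm at most $zL$, then $U_{j+1}(x)\le U_j(x)$ for all $j\ge k$. In that case $U(x)=\max_{j\le k}U_j(x)$, which depends only on the first $k$ columns of $O$.

Take an algorithm of cost $q$, and consider the modified execution in which round $k$ is answered by $\max_{j\le k}U_j$. Its queries in round $k$ depend only on the first $k-1$ columns. Given these, the remaining columns form a uniform frame in the orthogonal complement. Let $d\to\infty$ with $L$ and $q$ fixed, and let $\chi_3$ be the norm of a standard Gaussian vector in $\R^3$. The two executions differ with probability at most $q\Pr(\chi_3>zL)+o(1)$. The modified output does not use the last column. So the true output satisfies $Y^{N+1}>\varsigma L/2$ with probability at most
\[
q\Pr(\chi_3>zL)+\bar\Phi(\varsigma L/2)+o(1).
\]
Under $\gamma$, we have $\Pi x=x$ with probability tending to one, and always $\|Y(x)\|\le\|O^{\mathrm T}x\|$. Using $e^{U_{N+1}}\le e^U\le\sum_ke^{U_k}$ and uniform integrability, we get
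\[
\limsup_{d\to\infty}\mu(Y^{N+1}\le\varsigma L/2)\le\bar\Phi(\varsigma L/2)+\sum_{k\le N}e^{L^2(w_k-w_{N+1})}.
\]
The right side tends to zero as $L\to\infty$. Accuracy therefore forces $q\Pr(\chi_3>zL)\ge1/4$ for large $L$, which proves the claim.

It remains to choose the vectors. Suppose that $\|\alpha_N\|<1$ and $\langle\alpha_N,\mathbf e_N\rangle>z$. Take $\Delta_N=r(\cos\phi\,\mathbf e_N+\sin\phi\,\mathbf e_{N+1})$ with small $r,\phi>0$. Then $\|\alpha_{N+1}\|\le1$, $\varsigma>0$ and
\[
w_{N+1}-w_N=r\big(\langle\alpha_N,\mathbf e_N\rangle\cos\phi-z\big)+r^2/2>0 .
\]
For $N=1$, this applies to every $z<1$ with $\alpha_1=\frac{1+z}2\mathbf e_1$, and gives the exponent $1/2$. For $N=2$, take $z=1/\sqrt3$, $\alpha_1=(1/3,0,0)$ and $\alpha_2=(0.8,0.59,0)$. Then $0.59>z$, $\|\alpha_2\|<1$ and $w_2-w_1>0.438-0.435>0$. This gives the exponent $1/6$.

Finally, take $N=1$, $\alpha_1=0$, $\alpha_2=\mathbf e_2$ and any $z<1/2$, so that \eqref{eq:chain} holds. The modified answers are now identically zero. The argument therefore applies to any number of rounds and gives the exponent $1/8$. \qed

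\section{Conclusion}
For Lipschitz tilts of a Gaussian, the optimal dimension-free query exponent does not require a long sequential run. Branching along the heated path achieves the exact trade-off $c_N$ available to particle samplers. A gradient-free look-ahead closes the remaining gap to $1/8$ in a bounded number of rounds. The least such number lies between $3$ and $220$, and we have not determined it. The exact two-round exponent for general algorithms is also open.

\appendix
\section{Proof of Lemma \ref{lem:cond}}\label{app:cond}
The conditioning event belongs to $\mathcal F_t$. After time $t$, therefore, $W$ remains a Brownian motion and $b$ remains a martingale. With \eqref{eq:follmer}, this gives the monotonicity of $\|b_s\|_*$ and the formulas for $A'$ and $A(1)$.

Use the time $r=\frac12\log s$, and put $r_0=\frac12\log t$. Under $\WW$, the process $Z$ is then the stationary Ornstein-Uhlenbeck process with generator $\mathcal L=\Delta-\langle z,\nabla\rangle$ and semigroup $T$. By reversibility, the conditional law of $Z_s$ under $\PP$ has density $FG$ with respect to $\gamma$, where
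\[
F=T_{-r}g=a(\sqrt s\,\cdot,s),\qquad G=e^\ell\,T_{r-r_0}\mathbf 1_{E/\sqrt t} .
\]
These functions satisfy $\partial_rF=-\mathcal LF$ and $\partial_rG=\mathcal LG$. For $r_0<r<0$ they are smooth and positive, and they grow at most exponentially together with their derivatives. This justifies the integrations by parts below. We have $\nabla\log F(Z_s)=\sqrt s\,b_s$, and we define $e_s$ by $\nabla\log G(Z_s)=\sqrt s\,e_s$. Then
\[
\frac{\mathrm{d}}{\mathrm{d}r}\int\chi FG\dd\gamma=\int\chi\,(F\mathcal LG-G\mathcal LF)\dd\gamma=\int\langle\nabla\chi,G\nabla F-F\nabla G\rangle\dd\gamma .
\]
Since $\mathrm{d}r=\mathrm{d}s/(2s)$, this is \eqref{eq:flow}.

Next, let $R=\int FG\log G\dd\gamma$. It is the relative entropy of $FG\gamma$ with respect to $F\gamma$, and $G\le e^\ell$. Hence $0\le R\le\ell$. Moreover,
\[
\frac{\mathrm{d}R}{\mathrm{d}r}=\int F\big[(1+\log G)\mathcal LG-\mathcal L(G\log G)\big]\dd\gamma=-\int F\,\frac{\|\nabla G\|^2}G\dd\gamma=-s\,\|e_s\|_*^2 .
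\]
It follows that $\int_t^1\|e_s\|_*^2\dd s\le2\ell$. Finally, $\KL(FG\gamma|\gamma)=A(s)+R$. This gives the entropy bound, and the log-Sobolev inequality gives \eqref{eq:lsi}. \qed

\section{Proof of \eqref{eq:gap}}\label{app:cN}
The map $c\mapsto x_N$ is continuous and strictly increasing. It vanishes at $c=1/8$. For $c>1/8$ we have $x_1>x_0$, so $(x_k)$ is strictly increasing. At $c=1/2$ we have $x_N\ge x_1=1/2$. Thus $c_N\in(1/8,1/2]$ exists and is unique.

Put $\eta=c_N-1/8$ and $p_k=x_k+2\eta$. The recursion reads
\[
x_k=\tfrac12(x_{k+1}^2+x_{k+1})-\eta,\qquad\text{that is,}\qquad2p_k=p_{k+1}+x_{k+1}^2 .
\]
Hence $p_{k+1}\le2p_k\le(1+x_{k+1})p_{k+1}$. Also $x_k\le\frac34x_{k+1}$, so $\sum_{k\le N}x_k\le2$. Since $p_0=2\eta$ and $1/2\le p_N\le5/4$, we obtain
\[
2^{-N-1}\le2\eta\le\tfrac54e^2\,2^{-N},
\]
which implies \eqref{eq:gap}. \qed

\begin{thebibliography}{99}
\small
\bibitem{ACV} N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. In \emph{Conference on Learning Theory}, 2024.
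\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{Conforti} G. Conforti. A second order equation for Schr\"odinger bridges with applications to the hot gas experiment and entropic transportation cost. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{pCN} S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.}, 28, 2013.
\bibitem{DD} T. Dean and P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. \emph{Stochastic Process. Appl.}, 119, 2009.
\bibitem{Tilt} The dimension-free query complexity of exact Gaussian tilting. Preprint, arXiv:2612.35381, 2026.
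\bibitem{Dogariu} E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
\bibitem{GLR} R. Ge, H. Lee and A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.
\bibitem{HZ} Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
\bibitem{Huang} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu and Y. Liu. Schr\"odinger-F\"ollmer sampler. \emph{IEEE Trans. Inform. Theory}, 71, 2025.
\bibitem{KH} H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.
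\bibitem{KN} T. Kaneko and Y. Nakano. Total variation bounds for Schr\"odinger-F\"ollmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.
\bibitem{LWZ} H. Lin, X. Wang and X. Zhang. Accelerated Schr\"odinger-F\"ollmer samplers. arXiv:2605.26800, 2026.
\bibitem{LZ} S. Livingstone and G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. \emph{J. R. Stat. Soc. Ser. B}, 84, 2022.
\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{WZ} X. Wang and X. Zhang. Multimodal sampling via Schr\"odinger-F\"ollmer samplers with temperatures. arXiv:2512.23965, 2025.
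\bibitem{WZtv} X. Wang and X. Zhang. Total variation error bounds for Schr\"odinger-F\"ollmer samplers. arXiv:2611.12447, 2026.
\end{thebibliography}
\end{document}
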